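# Sharp Worst-Case Regret and Information Gain for Bayesian Optimization with Unimportant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection methods for Bayesian optimization optimize $d$ important variables out of $D$. Their analysis assumes a Gaussian process prior whose derivatives in the other variables are smaller by a factor $\alpha$. It leaves a residual of order $r=\alpha(D-d)$ in the average regret. We determine how far such guarantees can be improved. We work on the unit cube with a known kernel of variance at most one, fixed noise and tail constants, and bounded $d+r$. For large $N$, we find the optimal expected regret and the maximum information gain of $N$ queries in the worst case over kernels, up to constants independent of $D$, $\alpha$ and $N$. If $D-d\ge\log N$, no algorithm avoids the residual. If $D-d<\log N$, it can be multiplied by $(D-d)/\log N$, and we determine exactly when and by how much it can be reduced further. The information gain bound answers a question of Shen and Kingsford. For arbitrary importance weights with bounded sum, that bound remains sharp and our regret bounds match within a factor $O(\log\log N)$.

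## 1 Introduction

We consider the maximization of a random function $f$ on $\mathcal X=[0,1]^D$ from $N$ noisy evaluations, when only a few of its variables matter much. Bayesian optimization (BO) models $f$ as a Gaussian process (GP). Variable selection makes BO cheaper by searching only over the important variables.

Shen and Kingsford [1] gave this approach a regret analysis. They assume that the partial derivatives of $f$ in $D-d$ of the variables are smaller than the others by a factor $\alpha$. Their algorithm VS-GP-UCB fixes those variables, and with probability $1-\delta$ its cumulative regret $R_N$ satisfies

$$\frac{R_N}{N}\le 2\sqrt{\frac{C_1\beta_N\gamma_N}{N}}+\frac{\pi^2}{3N}+\alpha b(D-d)\sqrt{\log\frac{8Da}{\delta}} .\tag{1}$$

Here $a,b$ are derivative tail constants, $\beta_N$ is logarithmic in $N$, and $\gamma_N$ is the maximum information gain. They suggest that a better rule for the unimportant variables might reduce the last term. They close by asking for bounds on $\gamma_N$ for kernels that satisfy their assumption.

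We resolve both points in the worst case over those kernels. Write

$$m=D-d,\qquad r=\alpha m,\qquad L=\lceil\log N\rceil,\qquad h=(L/N)^{1/(d+2)} .$$

Suppose that the kernel is known and has variance at most one, that $d+r$ is bounded, and that $N$ is large. The best expected average regret then has the following order, uniformly in $D$ and $\alpha$.

| Regime | Best algorithm | Best algorithm that fixes the unimportant variables |
|---|---|---|
| $m\ge L$ | $h/L+r$ | $h/L+r$ |
| $m<L,\ r\le h$ | $(h+mr)/L$ | $h/L+r$ |
| $m<L,\ r>h$ | $\frac mL\, r^{\frac{m}{D+2}}h^{\frac{d+2}{D+2}}$ | $r$ |

So the residual cannot be improved by more than a constant until $N$ is exponential in the number of unimportant variables. After that point, fixing them is wasteful unless $r=O(h/L)$.

We also determine the worst-case information gain, and we extend the results to one importance weight per variable. The algorithm that matches our lower bound moves only the $2L$ most important variables. It serves to prove tightness, and we make no claim about its running time.

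## 2 Related work

BO chooses a query $x^t$ from the past data and observes $y^t=f(x^t)+\xi^t$, with independent noise $\xi^t\sim\mathcal N(0,\sigma_0^2)$. For a centered GP with kernel $k$, the cumulative regret and the maximum information gain are

$$R_N=\sum_{t=1}^N\big(\max f-f(x^t)\big),\qquad \gamma_N(k)=\sup_{x^1,\dots,x^N}\tfrac12\log\det\!\big(I+\sigma_0^{-2}[k(x^i,x^j)]_{i,j}\big).$$

Srinivas et al. [2] bounded the first by the second under a tail assumption on the derivatives of $f$.

Several papers extend that analysis to variable selection. Li et al. [3] select variables at random and obtain a residual proportional to $D-d$. Song et al. [4] give each variable its own weight, and their residual is the total weight of the unselected variables. Hoang et al. [5] obtain sublinear regret by also searching over random values of the unselected variables, with an exponent that tends to one as $D$ grows. These are all upper bounds.

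Lower bounds are known in other models. Scarlett et al. [6] and Ma and Scarlett [7] treat a fixed function of bounded RKHS norm. Lipschitz functions in fixed dimension have minimax regret of order $N^{(D+1)/(D+2)}$ [8]. The hard instances in these settings are not Gaussian priors. For GP priors without noise, Grünewälder et al. [9] bound the simple regret, and Wüthrich et al. [10] show that $N$ queries among $K$ points recover about a fraction $\sqrt{\log N/\log K}$ of the expected maximum. Our hard priors, which are bumps with independent Gaussian heights, follow these two papers.

Janz et al. [11] bound the information gain by approximating the kernel with one of low rank. In fixed dimension they obtain $O(N^{D/(D+2)})$ when the RKHS embeds in the Lipschitz functions. We use the same principle, together with Sudakov's inequality, to get the exact order and its dependence on the weights.

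Our regret upper bound combines satisficing Thompson sampling [12] with a power potential as in [13]. Its main step uses two further ideas. A slightly resampled Gaussian field has a different, nearly optimal maximizer (Chatterjee [14]). A random choice can be simulated with shared exponential clocks (Li and El Gamal [15]).

## 3 Framework

### 3.1 Priors and importance weights

Fix $a>1$, $b>0$, $\sigma_0>0$ and $B\ge1$. Let $1=w_1\ge\dots\ge w_D\ge0$ satisfy $\sum_jw_j\le B$.

**Assumption 3.1.** The function $f$ is a centered GP on $[0,1]^D$ with $C^1$ paths and $k(x,x)\le1$. For all $j$ and all $u>0$,

$$P\Big(\sup_x|\partial_jf(x)|>w_ju\Big)\le a\,e^{-(u/b)^2}.$$

Let $\mathcal K(w)$ be the set of such kernels. The *two-level* weights, $w_j=1$ for $j\le d$ and $w_j=\alpha$ for $j>d$, give the assumption of [1] on the cube, with the variance normalized as in [2]. General weights give the assumption of [4]. We study

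$$\Gamma_N=\sup_{k\in\mathcal K(w)}\gamma_N(k),\qquad \mathcal R_N=\sup_{k\in\mathcal K(w)}\ \inf_{\text{algorithms}}\ \mathbb E R_N .$$

Algorithms may be randomized and may depend on $k$, $w$ and $N$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $a,b,\sigma_0,B$. We assume that $N$ exceeds a threshold depending only on these four numbers. For two-level weights, bounding $B$ means bounding $d+r$. This is the relevant range, since every algorithm has expected average regret $O(d+r)$.

### 3.2 The critical resolution

For $0<\tau\le1$ put

$$G(\tau)=\prod_j\max\{1,w_j/\tau\},\qquad \varepsilon(\tau)=\sum_j\min\{w_j,\tau\}.$$

A grid with at most $G(\tau)$ cells approximates $f$ with error of order $\varepsilon(\tau)$. Let $\tau_N$ be the unique solution of $G(\tau)=N\varepsilon(\tau)^2/L$, and define

$$\varepsilon_N=\varepsilon(\tau_N),\qquad n=G(\tau_N)=\frac{N\varepsilon_N^2}{L},\qquad v_j=\min\{w_j,\tau_N\},\qquad S_\kappa=\sum_{j\ge\kappa}v_j .$$

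### 3.3 Thompson sampling with a thinned target

A *target* is an unobserved random point $X$, jointly distributed with $f$. The learner uses only its posterior law. Thompson sampling on a finer grid approximates the target better, but has more cells to explore. We therefore *thin* the target at each refinement, replacing it with a slightly worse point whose posterior is concentrated on fewer cells.

**Algorithm 1.** The grids $\mathcal P_\ell$ and the numbers $T_\ell,\theta_\ell,\ell^*$ are specified in Appendix D.

1. Let $X$ be a maximizer of $f$.
2. For $\ell=0,\dots,\ell^*-1$:
   - For $T_\ell$ rounds, draw a cell $Q\in\mathcal P_\ell$ with the posterior probability that $X\in Q$, and query its center.
   - Thin $X$ on $\mathcal P_{\ell+1}$ with parameter $\theta_\ell$ (Lemma D.2).
3. In all remaining rounds, sample in the same way on $\mathcal P_{\ell^*}$.

## 4 Information gain analysis

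**Theorem 4.1.** Under Assumption 3.1, $\ \Gamma_N\asymp N\varepsilon_N^2/L$.

The proof is in Appendix B. Since $\varepsilon_N\le B$, the information gain is $O(N/\log N)$ in every dimension. For fixed $D$ and fixed positive weights, the theorem gives

$$\Gamma_N=\Theta\big((N/\log N)^{D/(D+2)}\big).$$

Shen and Kingsford hypothesized that $\beta_N\gamma_N/N\to0$ for squared exponential kernels with unequal length scales. In fixed dimension, this limit holds uniformly over all of $\mathcal K(w)$.

## 5 Regret bound analysis

Define

$$\underline U_N=\max_{1\le\kappa\le L}\frac{\kappa S_\kappa}{L},\qquad \overline U_N=\frac1L\sum_{\kappa=1}^LS_\kappa=\sum_j\min\Big\{1,\frac jL\Big\}\min\{w_j,\tau_N\}.$$

**Theorem 5.1.** Under Assumption 3.1, the following hold.

1. There is a kernel in $\mathcal K(w)$, depending on $N$, for which every algorithm has $R_N\ge cN\underline U_N$ with probability at least $1/2$.
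2. For every kernel in $\mathcal K(w)$, Algorithm 1 has $\mathbb ER_N\le CN\overline U_N$. All its queries have $x_j=1/2$ for $j>2L$.
3. If the weights take $q$ distinct positive values, then $\underline U_N\le\overline U_N\le\min\{4q,\,1+\log L\}\,\underline U_N$.

The proof is in Appendices C, D and E. The formula for $\overline U_N$ discounts the variable of rank $j$ by the factor $j/\log N$, so there is no discount beyond rank $\log N$. For two-level weights the two bounds match and can be made explicit.

**Corollary 5.2.** For two-level weights with $1\le d<D$ and $0\le\alpha<1$, let $\bar\varepsilon=\max\{h,\ r^{m/(D+2)}h^{(d+2)/(D+2)}\}$. Then

$$\Gamma_N\asymp\frac{N\bar\varepsilon^{\,2}}{L},\qquad \frac{\mathcal R_N}{N}\asymp\frac{\bar\varepsilon}{L}+\min\Big\{1,\frac mL\Big\}\min\{r,\bar\varepsilon\}.$$

Let $\mathcal R_N^{\rm fix}$ be defined like $\mathcal R_N$, over algorithms that choose $x_{d+1},\dots,x_D$ once, before the first query.

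**Corollary 5.3.** In the same setting, $\mathcal R^{\rm fix}_N/N\asymp h/L+r$. Along any sequence of such problems, $\mathcal R_N^{\rm fix}/\mathcal R_N$ is bounded if and only if $\min\{rL/h,\ L/m\}$ is bounded.

Both corollaries are proved in Appendix E, and together they give the table in Section 1.

For fixed $D$ and $\delta$, Theorem 4.1 turns (1) into a bound of order $h+r$. The first term can be divided by $\log N$ without releasing the unimportant variables, and by no more. If $\alpha>0$ is also fixed, then

$$\mathcal R_N=\Theta\big((N/\log N)^{(D+1)/(D+2)}\big),$$

which is strictly below the minimax rate for Lipschitz functions.

## 6 Conclusion

For bounded total importance, we determined the worst-case information gain and the optimal worst-case expected regret under the assumption of [1]. The residual of variable selection is unavoidable when there are at least $\log N$ unimportant variables. Moving $O(\log N)$ variables is always enough to reach the optimal order.

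The results have three limitations. The hard kernels are nonstationary and depend on $N$, so a particular kernel can be much easier. Algorithm 1 needs the kernel and exact posterior computations. Finally, when the weights take many distinct values, our regret bounds can differ by a factor of order $\log\log N$, and we have not closed that gap.

## A Grids and hard kernels

Since $w_1=1$, we have $n\ge1/\tau_N$ and $n\ge N\tau_N^2/L$. Together with $\varepsilon_N\le B$, this gives

$$(N/L)^{1/3}\le n\le NB^2/L .\tag{2}$$

Let $\mathcal P(\tau)$ be the partition of $\mathcal X$ that cuts side $j$ into $2^{\lfloor\log_2\max\{1,w_j/\tau\}\rfloor}$ equal parts. These partitions refine each other as $\tau$ decreases. The side length $l_j$ of a cell satisfies $w_jl_j\le2\min\{w_j,\tau\}$.

Write $z_Q$ for the center of a cell $Q$, and $z(x)$ for the center of the cell containing $x$. Put $\omega=\sup_x|f(x)-f(z(x))|$ and $W=\sup_x|f(x)|$. By Assumption 3.1, $\sup|\partial_jf|$ has $L^4$ norm at most $Cw_j$. The mean value theorem therefore gives

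$$|\mathcal P(\tau)|\le G(\tau),\qquad \mathbb E\omega\le C\varepsilon(\tau),\qquad \mathbb EW^4\le C.\tag{3}$$

**Lemma A.1.** Let $1\le\kappa\le L$, $S_\kappa>0$ and $K=\lceil ne^{\kappa/4}\rceil$. There are smooth functions $\phi_1,\dots,\phi_K:\mathcal X\to[0,1]$ with disjoint supports, each equal to one on a nonempty open set, with the following property. For every sufficiently small constant $c_1>0$, the process

$$f=\sum_{i=1}^K\vartheta_i\phi_i,\qquad \vartheta_i\ \text{i.i.d.}\ \mathcal N(0,s^2),\qquad s=c_1S_\kappa/\sqrt L,$$

satisfies Assumption 3.1.

*Proof.* Let $\|x\|_w=\sum_jw_j|x_j|$ and $\tau=v_\kappa/e$. Then $\varepsilon(\tau)\ge\kappa\tau$ and $\varepsilon(\tau)\ge S_\kappa/e$.

Let $Y$ be uniform on $\mathcal X$ and fix $x\in\mathcal X$. The expectation of $e^{-4w_j|Y_j-x_j|/\tau}$ is largest when $x_j=1/2$. Using $(1-e^{-u})/u\le1/(1+u/2)$ with $u=2w_j/\tau$, it is at most $1/(1+w_j/\tau)$. Moreover,

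$$1+w_j/\tau\ \ge\ \max\{1,w_j/\tau_N\}\,\exp\!\Big(\frac{\min\{w_j,\tau\}}{2\tau}\Big).$$

For $w_j>\tau_N$ this follows from $\tau\le\tau_N/e$. Otherwise it follows from $1+u\ge e^{\min\{u,1\}/2}$. Markov's inequality now gives

$$P\big(\|Y-x\|_w\le\varepsilon(\tau)/16\big)\le n^{-1}e^{-\varepsilon(\tau)/(4\tau)}\le n^{-1}e^{-\kappa/4}.$$

A maximal $\varepsilon(\tau)/16$-separated set therefore has at least $K$ points. Choose $K$ of them. Their pairwise distances are at least $\delta_0=S_\kappa/(16e)$.

Convolve $\min\{1,(3-8\|x\|_w/\delta_0)_+\}$ with a smooth probability density supported in $\{\|x\|_w\le\delta_0/16\}$. The result $\phi$ equals one near the origin, vanishes for $\|x\|_w\ge7\delta_0/16$, and satisfies $|\partial_j\phi|\le8w_j/\delta_0$. Let the $\phi_i$ be its translates to the $K$ points.

We have $k(x,x)\le s^2\le1$ for small $c_1$. Also $\sup|\partial_jf|\le8w_j\delta_0^{-1}\max_i|\vartheta_i|$, so

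$$P\big(\sup|\partial_jf|>w_ju\big)\le\min\{1,\ Ke^{-cLu^2/c_1^2}\}.$$

Apply $\min\{1,y\}\le y^\eta$ with $\eta=\min\{1,\log a/\log K\}$. By (2), $\log K\asymp L$, so $\eta\ge c/L$. The probability is then at most $ae^{-cu^2/c_1^2}$, which suffices for small $c_1$. ∎

## B Proof of Theorem 4.1

*Lower bound.* Use Lemma A.1 with $\kappa=1$, so that $S_1=\varepsilon_N$ and $s^2=c_1^2n/N$. On each of $\lceil n\rceil$ bumps, choose $\lfloor N/\lceil n\rceil\rfloor\ge N/(4n)$ distinct points where the bump equals one. The heights are independent, so

$$\gamma_N(k)\ge\frac n2\log\Big(1+\frac{c_1^2}{4\sigma_0^2}\Big)\ge cn .$$

*Upper bound.* We use Sudakov's inequality [16]: if $J$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $u$, their expected maximum is at least $cu\sqrt{\log J}$.

Put $J=\lceil N^{1/4}\rceil$ and fix $\tau$. By (3), the family $\{f(x)-f(z(x))\}_x$ has expected supremum at most $C\varepsilon(\tau)$. It therefore has an $L^2$ net of radius $C\varepsilon(\tau)/\sqrt L$ with at most $J$ elements. So every $f(x)$ lies within this distance of one subspace of dimension at most $|\mathcal P(\tau)|+J$, spanned by the net and the values at the centers.

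Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of any $N$-point Gram matrix, padded with zeros. Projecting onto the subspace shows that

$$\sum_{p>|\mathcal P(\tau)|+J}\lambda_p\le CN\varepsilon(\tau)^2/L .$$

Take $\tau=2^i\tau_N$ for $0\le i\le i^*$, where $i^*$ is the largest integer with $2^{i^*}\tau_N\le1$. Put $N_i=|\mathcal P(2^i\tau_N)|+J$. We have $G(2^i\tau_N)\le2^{-i}n$ because $w_1=1$, and $\varepsilon(2^i\tau_N)\le2^i\varepsilon_N$. Hence

$$N_i-J\le2^{-i}n,\qquad N_{i^*}=J+1,\qquad \sum_{p>N_i}\lambda_p\le C4^in .$$

Split $\sum_p\log(1+\lambda_p/\sigma_0^2)$ into three parts.

- The terms with $p>N_0$ contribute at most $Cn$.
- For $1\le i\le i^*$, the block $N_i<p\le N_{i-1}$ has at most $2^{1-i}n$ terms. By concavity it contributes at most $2^{1-i}n\log(1+C8^i)$. These bounds sum to at most $Cn$.
- The first $J+1$ terms contribute at most $(J+1)\log(1+N/\sigma_0^2)$, which is at most $Cn$ by (2).

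Thus $\gamma_N(k)\le Cn$. ∎

## C Proof of Theorem 5.1(1)

**Lemma C.1.** There are absolute constants $K_0,c_2>0$ with the following property. Let $f=\sum_{i\le K}\vartheta_i\phi_i$ be as in Lemma A.1, with any $s>0$. Suppose that

$$K\ge K_0,\qquad \frac{\log K}{N}\le\lambda\le\frac{\log K}{2},\qquad Ns^2\lambda e^\lambda\le c_2\sigma_0^2K .$$

Then every algorithm has $R_N\ge Ns\lambda/(6\sqrt{\log K})$ with probability at least $1/2$.

*Proof.* Call a query in the support of $\phi_i$ a *pull* of arm $i$. Count queries outside all supports as pulls of arm 1.

Let $\bar\Phi$ be the standard normal tail. Define $u<u^*$ by $\bar\Phi(u)=e^\lambda/K$ and $\bar\Phi(u^*)=1/K$. For large $K$, we have $u\ge1$ and $\sqrt{\log K}\le u^*\le\sqrt{2\log K}$. Since $-(\log\bar\Phi)'(y)\le2y$ for $y\ge1$,

$$u^*-u\ge\frac{\lambda}{2u^*}\ge\frac{\lambda}{3\sqrt{\log K}} .$$

Call arm $i$ *good* if $\vartheta_i\ge su$, and *bad* if $\vartheta_i\le0$. Put $M=\lfloor N\lambda/\log K\rfloor$, so that $1\le M\le N/2$. Let $A$ be the event that there are fewer than $M$ pulls of bad arms and at least $N/2$ pulls of good arms.

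With probability at least $1-1/e$, we have $\max f\ge su^*$. If this happens and $A$ fails, then $R_N\ge Msu^*$ or $R_N\ge Ns(u^*-u)/2$. Either inequality gives the claimed regret. It remains to show that $P(A)\le1/10$.

For each $i$, stop the run when arm $i$ has been pulled $M$ times, or the bad arms *other than* $i$ have been pulled $M$ times in total, or time $N$ is reached. Let $Z_i\le M$ be the number of pulls of arm $i$ by then. This stopping rule does not involve $\vartheta_i$. Two facts follow.

- On $A$, each good arm has $Z_i$ equal to the minimum of $M$ and its total number of pulls. Hence $\sum_{i\text{ good}}Z_i\ge M$ on $A$.
- If $i$ is bad, every pull counted by $Z_i$ is among the first $2M$ pulls of bad arms. Hence $\sum_{i\text{ bad}}Z_i\le2M$ always.

Fix $i$ and the other heights. Let $P_y$ be the law of the stopped history when $\vartheta_i=y$. Since $0\le\phi_i\le1$, the chain rule gives

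$$\mathrm{KL}(P_{y'}\|P_y)\le\frac{(y-y')^2}{2\sigma_0^2}\,\mathbb E_{y'}Z_i .$$

Densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p'\|p)$. As $0\le Z_i\le M$, we get

$$\mathbb E_yZ_i\le\Big(2+\frac{M(y-y')^2}{\sigma_0^2}\Big)\mathbb E_{y'}Z_i .$$

Average $y'$ over the prior conditioned on $[-s,0]$, an interval of probability greater than $1/3$. Integrate $y$ against the prior on $[su,\infty)$, using $\mathbb E[(\vartheta_i+s)^2\mid\vartheta_i\ge su]\le Cs^2\log K$. Then average over the other heights. With an absolute constant $C$, this yields

$$\mathbb E\big[Z_i\mathbf 1_{\{i\text{ good}\}}\big]\le\frac{Ce^\lambda}{K}\Big(1+\frac{N\lambda s^2}{\sigma_0^2}\Big)\mathbb E\big[Z_i\mathbf 1_{\{i\text{ bad}\}}\big].$$

Sum over $i$ and use the two facts to get $P(A)\le2C(K^{-1/2}+c_2)$. This is at most $1/10$ for suitable $K_0$ and $c_2$. ∎

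To prove the theorem, let $\kappa$ attain the maximum in $\underline U_N$. Take the prior of Lemma A.1 and set $\lambda=\kappa/8$. Since $\log K\ge\kappa/4$ and $\log K\asymp L$, the first two conditions of Lemma C.1 hold. Since $S_\kappa\le\varepsilon_N$,

$$Ns^2\lambda e^\lambda\le c_1^2ne^{2\lambda}\le c_1^2K,$$

so the third holds for small $c_1$. The resulting lower bound is $Ns\lambda/(6\sqrt{\log K})\ge cN\kappa S_\kappa/L$. ∎

## D Proof of Theorem 5.1(2)

Let $\mathcal F$ be the learner's history, including its random seeds, and let $\mu(x)=\mathbb E[f(x)\mid\mathcal F]$. Queries depend only on the history and on fresh seeds, so $f$ is Gaussian given $\mathcal F$. Every target below is independent of the future seeds and noise. Define

$$\Psi(X,\mathcal P\mid\mathcal F)=\sum_{Q\in\mathcal P}P(X\in Q\mid\mathcal F)^{1/3},\qquad \Delta(X\mid\mathcal F)=\mathbb E\big[f(X)-\mu(X)\big].$$

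A target spread evenly over $\nu$ cells has $\Psi=\nu^{2/3}$.

**Lemma D.1 (sampling).** Let $\mathcal P=\mathcal P(\tau)$ and suppose $\mathbb E\Psi(X,\mathcal P\mid\mathcal F_0)\le\nu^{2/3}$. In each round $t\ge1$, draw $Q$ with probability $P(X\in Q\mid\mathcal F_{t-1})$ and query $x^t=z_Q$. Put $\eta_t=\mathbb E[f(X)-f(x^t)]$. Then for all $t$ and $T$,

$$\mathbb E\Psi(X,\mathcal P\mid\mathcal F_t)\le\nu^{2/3},\qquad \Delta(X\mid\mathcal F_{t-1})\le\eta_t+C\varepsilon(\tau),\qquad \sum_{t\le T}|\eta_t|\le C\sqrt{\nu T}+CT\varepsilon(\tau).$$

*Proof.* Write $\Psi_t$ for the potential after round $t$, and $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Let $\mu_{t-1}$ be the posterior mean and $p_Q=P(X\in Q\mid\mathcal F_{t-1})$. Cells with $p_Q=0$ are ignored.

The sampling rule gives $\mathbb Ef(x^t)=\mathbb E\mu_{t-1}(z(X))$. Also $|\mu_{t-1}(X)-\mu_{t-1}(z(X))|\le\mathbb E_{t-1}\omega$. With (3), this proves the second claim. The same identity gives

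$$|\eta_t|\le\mathbb E\sum_Qp_Q|\delta_Q|+\mathbb E\omega,\qquad \delta_Q=\mathbb E_{t-1}[f(z_Q)\mid X\in Q]-\mu_{t-1}(z_Q).$$

Given $\mathcal F_{t-1}$, let $\bar\psi_Q$ be the density of an observation at $z_Q$, and let $\psi_Q$ be its density given also $X\in Q$. Put $H_Q^2=\int(\sqrt{\psi_Q}-\sqrt{\bar\psi_Q})^2$. By Cauchy–Schwarz,

$$|\delta_Q|=\Big|\int y\,(\psi_Q-\bar\psi_Q)\,dy\Big|\le H_Q\sqrt{2V_Q},\qquad V_Q=2\sigma_0^2+\mathbb E_{t-1}[W^2\mid X\in Q]+\mathbb E_{t-1}W^2 .$$

By Jensen's inequality and (3), $\mathbb E\sum_Qp_QV_Q^2\le C$.

With probability $p_Q$ the learner queries $z_Q$, and Bayes' rule multiplies $p_Q$ by $\psi_Q(y)/\bar\psi_Q(y)$. The cube root of this factor has mean

$$\int\bar\psi_Q\,(\psi_Q/\bar\psi_Q)^{1/3}\le\Big(\int\sqrt{\psi_Q\bar\psi_Q}\Big)^{2/3}=\Big(1-\frac{H_Q^2}{2}\Big)^{2/3}\le1-\frac{H_Q^2}{3}.$$

Any other query does not increase the mean of $p_Q^{1/3}$, by concavity. Therefore

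$$\Psi_{t-1}-\mathbb E_{t-1}\Psi_t\ge\frac13\sum_Qp_Q^{4/3}H_Q^2 .$$

This proves the first claim, and it shows that $\sum_t\mathbb E\sum_Qp_Q^{4/3}H_Q^2\le3\nu^{2/3}$. Two applications of Cauchy–Schwarz now give

$$\mathbb E\sum_Qp_Q^{2/3}V_Q\le(\mathbb E\Psi_{t-1})^{1/2}\Big(\mathbb E\sum_Qp_QV_Q^2\Big)^{1/2}\le C\nu^{1/3},$$

$$\sum_{t\le T}\mathbb E\sum_Qp_Q|\delta_Q|\le\big(3\nu^{2/3}\big)^{1/2}\big(CT\nu^{1/3}\big)^{1/2}\le C\sqrt{\nu T}.$$

The third claim follows. ∎

The next lemma uses Nelson's hypercontractive inequality [17]. Let $g,g'$ be independent copies of a centered Gaussian element of a separable Banach space, and let $0\le\rho\le1$. For bounded measurable $F$,

$$\Big\|\mathbb E\big[F(\rho g+\sqrt{1-\rho^2}\,g')\mid g\big]\Big\|_2\le\|F(g)\|_{1+\rho^2}.$$

**Lemma D.2 (thinning).** Let $X$ be a target, $\mathcal P$ a finite partition and $0\le\theta\le1$. Let the learner draw independent standard exponential seeds $\zeta=(\zeta_Q)_{Q\in\mathcal P}$, and put $\mathcal F'=\sigma(\mathcal F,\zeta)$. There is a target $X'$ such that

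$$\mathbb Ef(X')=\mathbb Ef(X)-\theta\,\Delta(X\mid\mathcal F),\qquad \mathbb E\Psi(X',\mathcal P\mid\mathcal F')\le4\big(\mathbb E\Psi(X,\mathcal P\mid\mathcal F)\big)^{1-\theta/2}.$$

*Proof.* Condition on $\mathcal F$. Write $f=\mu+g$ and $p_Q=P(X\in Q)$, and let $\pi(\cdot\mid g)$ be the law of $X$ given $g$.

*Resampling.* Put $\rho=1-\theta$ and $\tilde g=\rho g+\sqrt{1-\rho^2}\,g'$, with $g'$ an independent copy of $g$. Draw $\tilde X$ from $\pi(\cdot\mid\tilde g)$. Then $(\tilde g,\tilde X)$ has the law of $(g,X)$. The process $g-\rho\tilde g$ is centered and independent of this pair, so

$$\mathbb Ef(\tilde X)=\mathbb E\mu(X)+\rho\,\mathbb Eg(X)=\mathbb Ef(X)-\theta\,\mathbb Eg(X).$$

Let $q_Q=P(\tilde X\in Q\mid g)$. Apply hypercontractivity to $F=\pi(Q\mid\cdot)$, which takes values in $[0,1]$ and has mean $p_Q$. Since $2/(1+\rho^2)\ge2-\rho$,

$$\mathbb Eq_Q^2\le p_Q^{2/(1+\rho^2)}\le p_Q^{1+\theta}.$$

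*Choosing the cell with the seeds.* Let $Q'$ minimize $\zeta_Q/q_Q$, so that $P(Q'=Q\mid g)=q_Q$. Given $(g,\zeta)$, draw $X'$ from the law of $\tilde X$ conditioned on $g$ and on $\tilde X\in Q'$. Then $(g,X')$ has the law of $(g,\tilde X)$. Averaging over $\mathcal F$ proves the first claim.

Using $e^{-y}\le y^{-2}$,

$$P(Q'=Q\mid g,\ \zeta_Q=u)=e^{u}e^{-u/q_Q}\le e^uu^{-2}q_Q^2 .$$

Average over $g$, and apply Jensen's inequality to the other seeds:

$$\mathbb E\,P(X'\in Q\mid\zeta)^{1/3}\le p_Q^{(1+\theta)/3}\int_0^\infty e^{-2u/3}u^{-2/3}\,du\le4\,p_Q^{(1+\theta)/3}.$$

Hölder's inequality gives

$$\sum_Qp_Q^{(1+\theta)/3}=\sum_Q\big(p_Q^{1/3}\big)^{1-\theta/2}p_Q^{\theta/2}\le\Psi(X,\mathcal P\mid\mathcal F)^{1-\theta/2}.$$

Averaging over $\mathcal F$ with Jensen's inequality proves the second claim. ∎

**Parameters of Algorithm 1.** Put

$$e_\ell=\sum_jv_j\min\{1,j^24^{-\ell}\},\qquad t_\ell=\min\{\tau_N,2^{-\ell}e_\ell\},\qquad \mathcal P_\ell=\mathcal P(t_\ell),$$

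$$\nu_\ell=\frac{Ne_\ell^2}{L},\qquad \theta_\ell=\frac{120\cdot2^\ell}{L}.$$

Let $\ell^*$ be the first index with $\theta_{\ell^*}>1$. For large $N$ we have $2^{\ell^*}\le L$. We need four properties.

(a) We have $e_0=\varepsilon_N$, $t_0=\tau_N$ and $\nu_0=n$. Also $e_\ell/4\le e_{\ell+1}\le e_\ell$, so $t_\ell/8\le t_{\ell+1}\le t_\ell$ and $\nu_{\ell+1}\ge\nu_\ell/16$. For $\ell\le\ell^*$, (2) gives $\nu_\ell\ge n/L^4\ge e^{L/4}$.

(b) The grid error satisfies $\varepsilon(t_\ell)\le2^\ell t_\ell+\sum_{j>2^\ell}v_j\le2e_\ell$.

(c) Each cell of $\mathcal P_\ell$ splits into at most $2^{12\cdot2^\ell}$ cells of $\mathcal P_{\ell+1}$. If $t_{\ell+1}=\tau_N$, the two partitions coincide. Otherwise, every coordinate cut by $\mathcal P_{\ell+1}$ has $v_j\ge t_{\ell+1}$. At most $e_{\ell+1}/t_{\ell+1}=2^{\ell+1}$ of these have $j>2^{\ell+1}$. So at most $2^{\ell+2}$ coordinates are cut, and by (a) each is refined by a factor of at most 8.

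(d) Summing geometric series on both sides of $2^\ell=j$ gives

$$\sum_{\ell\le\ell^*}2^\ell e_\ell\le4\sum_j\min\{j,L\}\,v_j=4L\,\overline U_N .$$

**Induction over epochs.** Let $X_\ell$ be the target in epoch $\ell$. We show that $\mathbb E\Psi(X_\ell,\mathcal P_\ell\mid\mathcal F)\le\nu_\ell^{2/3}$ at the start of that epoch. For $\ell=0$, this follows from $|\mathcal P_0|\le n$.

Let $\ell<\ell^*$ and $T=\lfloor N/L\rfloor$. By Lemma D.1 and (b), running the sampling rule for $T$ rounds would give $\sum_{t\le T}|\eta_t|\le CTe_\ell$. Hence some deterministic $t\le T$ has $|\eta_t|\le Ce_\ell$. Set $T_\ell=t-1$. The epoch then has expected regret at most $CTe_\ell$ relative to $X_\ell$. It ends with $\Delta(X_\ell\mid\mathcal F)\le Ce_\ell$, and the bound on $\mathbb E\Psi$ still holds.

By (c) and concavity, passing to $\mathcal P_{\ell+1}$ multiplies $\Psi$ by at most $2^{8\cdot2^\ell}$. Apply Lemma D.2 with $\theta_\ell$ to define $X_{\ell+1}$. By (a), the new expected potential is at most

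$$4\cdot2^{8\cdot2^\ell}\,\nu_\ell^{2/3}\,e^{-\theta_\ell L/12}=4\big(2^8e^{-10}\big)^{2^\ell}\nu_\ell^{2/3}\le\frac{\nu_\ell^{2/3}}{8}\le\nu_{\ell+1}^{2/3}.$$

This completes the induction. Lemma D.2 also gives $\mathbb Ef(X_{\ell+1})\ge\mathbb Ef(X_\ell)-C\theta_\ell e_\ell$.

**Total regret.** The first $\ell^*$ epochs use at most $\ell^*T\le N$ rounds. By Lemma D.1, the last epoch has expected regret at most $CNe_{\ell^*}$ relative to its target. In every round, the current target falls short of $\max f$ by at most $C\sum_{\ell<\ell^*}\theta_\ell e_\ell$ in expectation. Since $2^{\ell^*}>L/120$, property (d) gives

$$\mathbb ER_N\le C\sum_{\ell<\ell^*}\big(Te_\ell+N\theta_\ell e_\ell\big)+CNe_{\ell^*}\le\frac{CN}{L}\sum_{\ell\le\ell^*}2^\ell e_\ell\le CN\,\overline U_N .$$

Finally, $\mathcal P_0$ cuts at most $\log_2n\le2L$ coordinates. By (c), each later partition either equals $\mathcal P_0$ or cuts at most $2^{\ell^*+1}\le L$ coordinates. The weights are sorted, so no coordinate $j>2L$ is ever cut, and every query has $x_j=1/2$ there. ∎

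## E Proofs of Theorem 5.1(3) and the corollaries

*Theorem 5.1(3).* The sequence $S_\kappa$ is nonincreasing, which gives $\underline U_N\le\overline U_N$. The inequality $S_\kappa\le L\underline U_N/\kappa$ gives $\overline U_N\le(1+\log L)\underline U_N$.

Now let $p$ be the last index at which some positive weight value occurs. The indices with that value contribute at most $\min\{p,L\}\,p\,v_p/L$ to $\overline U_N$. For $\kappa=\min\{L,\lceil p/2\rceil\}$, we have $\kappa\ge\min\{p,L\}/2$ and $S_\kappa\ge p\,v_p/2$. So this contribution is at most $4\underline U_N$. Summing over the $q$ values finishes the proof. ∎

*Corollary 5.2.* Constants may depend on $d$, because $d\le B$. In particular $D\asymp m$.

We first show that $\varepsilon_N\asymp\bar\varepsilon$. Since $N\varepsilon_N^2/L\ge\tau_N^{-d}\ge\varepsilon_N^{-d}$, we always have $\varepsilon_N\ge h$. The second entry of $\bar\varepsilon$ is a weighted geometric mean of $r$ and $h$, so $\bar\varepsilon\le\max\{h,r\}$.

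- If $\tau_N\le\alpha$, then $\varepsilon_N=D\tau_N$, and the equation for $\tau_N$ becomes $\varepsilon_N^{D+2}=(D^D/m^m)\,r^mh^{d+2}$. As $1\le D^D/m^m\le(eD)^d$, the claim follows.
- If $\tau_N>\alpha$, then $\varepsilon_N=d\tau_N+r$ and $\tau_N^{-d}=N\varepsilon_N^2/L$. This gives $\tau_N\le h$, so $\varepsilon_N\asymp\max\{h,r\}$. For $r>0$ it also gives $Nr^2/L\le(m/r)^d$, that is, $(h/r)^{d+2}\ge m^{-d}$. Hence $\bar\varepsilon\ge rm^{-d/(D+2)}\ge cr$, and the claim follows again.

Theorem 4.1 now gives the formula for $\Gamma_N$.

For the regret, put $v=\min\{\alpha,\tau_N\}$, so that $\varepsilon_N=d\tau_N+mv$. Theorem 5.1 with $q\le2$ gives

$$\frac{\mathcal R_N}{N}\asymp\overline U_N\asymp\frac{\tau_N}{L}+\min\Big\{1,\frac mL\Big\}mv\asymp\frac{\varepsilon_N}{L}+\min\Big\{1,\frac mL\Big\}mv .$$

If $v=\alpha$, then $mv=r\le\varepsilon_N$. Otherwise $mv\le r$ and $mv\asymp D\tau_N=\varepsilon_N$. In both cases $mv\asymp\min\{r,\varepsilon_N\}$, which proves the formula. ∎

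*Corollary 5.3.* In dimension $d$ with all weights equal to one, $\tau_N\asymp h$, and Theorem 5.1 gives optimal average regret of order $h/L$. Restricting $f$ to a slice preserves Assumption 3.1, and lowers the expected maximum by at most $Cr$. This proves the upper bound.

For the lower bound, the hard $d$-dimensional kernel, extended to be constant in the other variables, forces average regret $ch/L$. Next take

$$f(x)=c_1\alpha g\sum_{j>d}(x_j-\tfrac12),\qquad g\sim\mathcal N(0,1),$$

which satisfies Assumption 3.1 for small $c_1$. The fixed values are independent of $g$, so $\mathbb Ef(x^t)=0$, while $\mathbb E\max f=c_1r\,\mathbb E|g|/2$. Hence $\mathcal R_N^{\rm fix}/N\asymp h/L+r$.

By Corollary 5.2 and $\bar\varepsilon\le h+r$, we have $\mathcal R_N/N\le C(h+mr)/L$. Therefore

$$\mathcal R_N^{\rm fix}/\mathcal R_N\ge c\min\{rL/h,\ L/m\}.$$

Conversely, suppose that this minimum is at most $A$. If $r\le Ah/L$, the ratio is bounded because $\mathcal R_N/N\ge ch/L$. If $m\ge L/A$ and $r>0$, then $N^{1/(D+2)}\le e^A$ and $r\le B$ give

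$$\bar\varepsilon\ge r\Big(\frac{L}{Nr^{d+2}}\Big)^{1/(D+2)}\ge\frac{r}{Be^{A}} .$$

Corollary 5.2 then shows that $\mathcal R_N/N$ is at least a constant, depending also on $A$, times $h/L+r$. So the ratio is again bounded. ∎
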